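# Sleeping Experts Woken by Sample Means: Regret of Policy Selection in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Chang's simulation approach to constrained Markov decision processes, each of $m$ policies is a sleeping expert. It is awake, and has its reward sampled, only while its sample-mean costs meet the constraints. Known bounds give worst-case regret $O(\sqrt{mN})$ against the best awake policy over $N$ iterations. We ask what the regret becomes when the origin of the awake sets is taken into account. With one constraint and bounded samples, a pessimistic rule attains the optimal order $\sqrt{N\ln m}$. For costs with variances bounded below and a common nonsingular correlation matrix, we find the power of $m$ that multiplies $\sqrt N$ as $N\to\infty$, both for follow-the-awake-leader and for the best algorithm. The first power is $1/(2+p)\ge 1/3$, where $p$ is a Dirichlet eigenvalue of the complement of the feasible cone. The second is always below $1/3$. When policies may share random numbers, it is zero for two constraints and positive for three uncorrelated constraints.

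**Keywords:** constrained Markov decision processes, simulation, sleeping experts, minimax regret, occupation time of a cone

## I. Introduction

Let a constrained Markov decision process (CMDP) evolve by $x_{t+1}=f(x_t,a_t,w_t)$ from a fixed initial state, where the disturbances $w_t$ are independent and uniform on $[0,1]$. There are $d$ cost functions, a vector $K\in\mathbb R^d$ of cost limits, and a set $\Pi=\{1,\dots,m\}$ of policies, with $m\ge4$. Simulating policy $i$ over a fixed horizon yields a sample of its discounted costs in $[0,1]^d$, or a sample of its discounted reward in $[0,1]$ with mean $V^i$. Inequalities between vectors are componentwise.

Chang [1] selects among the policies as follows. At iteration $n$, a cost sample $\xi^i_n$ is drawn for every $i$. The *awake set* is the estimated feasible set
$$A_n=\Big\{i:\ \frac1n\sum_{l=1}^n\xi^i_l\le K\Big\},$$
written $\Pi_{f,n,H}$ in [1]. If it is nonempty, the algorithm selects some $i(n)\in A_n$. It then receives a fresh independent reward sample for each awake policy. The arrays $(\xi_n^i)_{i\in\Pi}$ are i.i.d. in $n$. Within an array the policies may be dependent, as they are under common random numbers.

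An *instance* specifies $K$ and the laws of these samples. Every instance comes from a CMDP in which each policy takes its own action at the initial state and is then absorbed. Order the policies by decreasing $V^i$, with ties broken in a fixed way, and let $i_n^*$ be the first awake one. As in [1, Theorem 3.3], performance is measured by the regret
$$\mathrm{Reg}_N=E\sum_{n\le N:\,A_n\ne\emptyset}\big(V^{i_n^*}-V^{i(n)}\big).$$

For the follow-the-awake-leader (FTAL) algorithm, Chang applies a theorem of Kleinberg, Niculescu-Mizil and Sharma [2] that holds for arbitrary awake sets. Its gap-free consequence is $\mathrm{Reg}_N=O(\sqrt{mN})$. These particular awake sets, however, record the visits of random walks to an orthant. Does this make learning easier, and does the answer depend on the number of constraints?

For $d=1$, we show without further assumptions that a pessimistic rule, called awake-lower-estimated-reward (ALER), has regret at most $13\sqrt{N\ln(2m)}$. This is optimal up to a constant when $N\ge\ln m$.

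For general $d$, fix a nonsingular correlation matrix $\Sigma$ and a number $0<\sigma_0\le 1/(4\sqrt d)$. Let $\mathcal M$ be the class of instances in which each $\xi_n^i$ has correlation matrix $\Sigma$ and standard deviations at least $\sigma_0$. Let $\mathcal M_{\rm ind}$ be the subclass in which the costs of different policies are independent. We say that $F(N,m)$ *has exponent* $e$ if for each $\eta>0$ there are $c,C>0$ such that, for all $m$,
$$c\,m^{e-\eta}\le\liminf_{N\to\infty}\frac{F(N,m)}{\sqrt N}\le\limsup_{N\to\infty}\frac{F(N,m)}{\sqrt N}\le C\,m^{e+\eta}.$$

Section III attaches an eigenvalue $p_S\in(0,1]$, determined by $\Sigma$, to each nonempty set $S\subseteq[d]=\{1,\dots,d\}$ of constraints. Put $p=p_{[d]}$. We prove that the worst-case regret of FTAL over $\mathcal M$ has exponent $1/(2+p)$. The minimax regret over $\mathcal M$ has exponent
$$\theta=\max_{\emptyset\ne S\subseteq[d]}\frac{(1-p-p_S)_+}{|S|},\tag{1}$$
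and ALER attains it. We always have $\theta<1/3\le 1/(2+p)<1/2$. Thus FTAL does polynomially better than the known bound and polynomially worse than the optimum.

The table gives the coefficient of $\sqrt N$ for $\Sigma=I$. Powers of $m$ are up to $m^{o(1)}$. The decimals are numerical values and are not used in the proofs.

| $d$ | $p$ | Known bound | FTAL | Minimax |
|---|---|---|---|---|
| 1 | $1$ | $m^{1/2}$ | $m^{1/3}$ | $\sqrt{\ln m}$ |
| 2 | $2/3$ | $m^{1/2}$ | $m^{3/8}$ | $\sqrt{\ln m}$ |
| 3 | $\approx0.45$ | $m^{1/2}$ | $\approx m^{0.41}$ | $m^{(1-2p)/3}\approx m^{0.03}$ |

The change at three constraints requires dependence between policies: on $\mathcal M_{\rm ind}$, the coefficient for ALER is polylogarithmic in $m$ for every $d$. Nonsingularity cannot be dropped, because two perfectly anticorrelated constraints force regret of order $\sqrt{mN}$ for large $N$.

Random availability has been studied mainly for i.i.d. awake sets [3], [4]. For that model, with adversarial rewards and the feedback used here, Neu and Valko [4] prove an $O(\sqrt{mN\ln m})$ bound. They also observe that the square-root dependence on $m$ is unavoidable in general. The logarithmic bounds for specialists [5] concern a fixed expert or mixture, which is a different benchmark from the best awake expert. Selection by a lower confidence bound is a standard idea in offline learning (see, e.g., [6]), and we claim no novelty for the rule itself.

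Our treatment of one constraint uses the cyclic-shift argument of Spitzer [7]. For several constraints, the closest probabilistic results are those of Meyre and Werner [8] and Bass and Burdzy [9]. They relate the probability that Brownian motion spends little time in a cone to a Dirichlet eigenvalue. For $\Sigma=I$, the number $p/2$ is one of the first-passage exponents studied in [10], and for $d=3$ the number $p$ is known as the Fichera corner exponent. We need, and prove below, estimates for a bridge that track the distance of its endpoint from every face of the cone.

## II. Algorithm

Let $\tau_n^i=|\{l\le n:i\in A_l\}|$. When $i(n)$ is selected, an awake policy $i$ has $\tau_n^i-1$ reward samples. Their mean is $\hat V_n^i$, taken to be $0$ if there are none. FTAL selects an unsampled awake policy if one exists, and otherwise maximizes $\hat V_n^i$ over $A_n$. ALER uses the same simulations but penalizes policies that have seldom been awake. It needs neither $N$ nor $\Sigma$.

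**Awake-Lower-Estimated-Reward (ALER)**

1. **Initialization:** Put $\rho=\sqrt{\ln(2m)}$.
2. **Loop:** For $n=1,2,\dots$:
   - **2.1 Screening:** Draw the cost samples, and update $A_n$ and the counts $\tau^i_n$.
   - **2.2 Selection:** If $A_n\neq\emptyset$, choose
   $$i(n)\in\arg\max_{i\in A_n}\Big(\hat V_n^i-\rho/\sqrt{\tau_n^i}\Big).$$
   - **2.3 Sampling:** Draw one reward sample for each $i\in A_n$.

## III. Regret Analysis

The regret of FTAL is controlled by $\tau_n^{\min}=\min_{i\in A_n}\tau_n^i$, and that of ALER by $\tau_n^*=\tau_n^{i_n^*}$. Both counts are set to $\infty$ when $A_n=\emptyset$. We study them first. Positive constants $c,C$ may depend on $\Sigma$ and on auxiliary exponents, but not on $m$, $N$ or the instance.

With one constraint, the count of the best awake policy stochastically dominates a uniform variable.

**Lemma 3.1.** *If $d=1$, then $\Pr\{\tau_n^*\le k\}\le k/n$ for every instance and every $k\ge1$.*

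*Proof.* Fix the first $n$ cost arrays, and suppose $A_n\ne\emptyset$. Their $n$ cyclic shifts give the same $A_n$, and hence the same $i=i_n^*$. Let $\bar\xi\le K$ be the sample-mean cost of $i$. Put $s_l=\sum_{h\le l}(\bar\xi-\xi_h^i)$, extended with period $n$.

After a shift by $j$, policy $i$ is awake at time $l$ whenever $s_{j+l}\ge s_j$. Its count is therefore at least $n_j=|\{l\le n:s_l\ge s_j\}|$. Among the shifts with $n_j\le k$, take one with the least $s_j$. Its $n_j$ is at least the number of such shifts, so there are at most $k$ of them. Each shift preserves the joint law of the arrays, and averaging over shifts proves the claim. ∎

For several constraints we need the eigenvalues in (1). Let $\nu=N(0,\Sigma)$, let $\|\cdot\|$ be the norm of $L^2(\nu)$, and put
$$\mathcal E(\varphi)=\int\nabla\varphi^\top\Sigma\nabla\varphi\,d\nu,\qquad Q_S=\{x\in\mathbb R^d:x_k\ge0\text{ for all }k\in S\}.$$
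This is the Dirichlet form of the stationary reversible Ornstein–Uhlenbeck process $X$ with covariance $e^{-|s-s'|}\Sigma$. Its domain $W^{1,2}(\nu)$ embeds compactly in $L^2(\nu)$, as the Hermite expansion shows. Define
$$p_S=\inf\{\mathcal E(\varphi):\ \varphi\in W^{1,2}(\nu),\ \|\varphi\|=1,\ \varphi=0\text{ a.e. on }Q_S\},\qquad p_\emptyset=\infty.$$
Cutting off, translating along $\mathbf 1=(1,\dots,1)$ and mollifying shows that $C_c^\infty(Q_S^c)$ is dense among the functions in $W^{1,2}(\nu)$ that vanish on $Q_S$. Thus $p_S$ is the principal Dirichlet eigenvalue of $X$ in $Q_S^c$.

**Lemma 3.2.** *For nonempty $S$ we have $0<p\le p_S\le1$. Moreover:*

*(a) $p_{\{k\}}=1$, and $p_{\{k,l\}}=\pi/(\pi+\arccos\Sigma_{kl})>1/2$.*

*(b) If $S$ consists of three uncorrelated constraints, then $p_S<1/2$.*

*(c) $\theta<1/3$, and $\theta>0$ if and only if $p<1/2$.*

*Proof.* By compactness the infimum has a minimizer, which can be taken nonnegative. It is not constant, so $p_S>0$. Enlarging $S$ shrinks $Q_S$ and cannot increase $p_S$.

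In the coordinates $z=\Sigma^{-1/2}x$, the generator of $X$ is $\mathcal L=\nabla^2-z\cdot\nabla$. Suppose $h\in W^{1,2}(\nu)$ vanishes on $Q_S$ and is positive, harmonic and homogeneous of degree $a$ outside it. Then $-\mathcal Lh=ah$ there, and testing against the nonnegative minimizer gives $p_S=a$.

The complement of $Q_{\{k\}}$ is a half-space, for which $a=1$. The complement of $Q_{\{k,l\}}$ is a wedge of angle $\omega=\pi+\arccos\Sigma_{kl}$, for which $a=\pi/\omega$. This proves (a) and $p_S\le1$.

In (b), we may take $h$ to depend only on the three coordinates in $S$. Separation of variables gives $p_S(p_S+1)=\Lambda$, where $\Lambda$ is the principal Dirichlet eigenvalue of the unit sphere of $\mathbb R^3$ with the positive octant removed. Let $\psi(z)$ be the Euclidean distance from $z$ to the positive orthant. By symmetry, $\psi^2$ has spherical average $1/2$. Since $|\nabla\psi|=1$ off the orthant, $|\nabla\psi|^2$ has average $7/8$. The radial derivative of $\psi$ on the sphere equals $\psi$, so its spherical Rayleigh quotient is
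$$\frac{7/8-1/2}{1/2}=\frac34.$$
But $\psi$ equals $1$ on the negative octant of the sphere, so it is not an eigenfunction. Hence $\Lambda<3/4$ and $p_S<1/2$.

In (1), singletons contribute $0$, pairs less than $1/4$, and larger sets less than $1/3$. The numerator is largest at $S=[d]$, where it equals $(1-2p)_+$. This gives (c). ∎

Let $b$ be a Brownian bridge on $[0,1]$ with diffusion matrix $\Sigma$. For $y\in(0,\infty]^d$, put
$$T(y)=\int_0^1 1\{b_t+ty\ge0\}\,dt,\qquad \Phi(y)=\prod_{k=1}^d\max\{1,1/y_k\}.$$
The variable $T(y)$ describes the fraction of its past that a policy has spent awake, given that its present standardized slack is $y$. The next lemma is our main estimate. In it, $p$ accounts for avoiding the orthant near time $0$, and $p_S$ for avoiding it near time $1$ when the constraints in $S$ are almost tight.

**Lemma 3.3.** *(a) Let $\alpha\ge0$ and $0<q<p+\min_{S\ne\emptyset}(p_S+\alpha|S|)$. Then*
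$$E\,T(y)^{-q/2}\le C\,\Phi(y)^\alpha\qquad\text{for all }y\in(0,\infty]^d.$$

*(b) Let $S\ne\emptyset$ and $\eta>0$. There are $\delta\in(0,1/2)$ and $c>0$ such that*
$$\Pr\{T(y)<3r^2\}\ge c\,r^{p+p_S+\eta}$$
*for all $r\in(0,1]$ and all $y$ in the box*
$$\mathcal B_r=\{y:\ 0<y_k<\delta r\text{ for }k\in S,\ \ 0<y_k<\delta\text{ for }k\notin S\}.$$

*Proof.* Set $t=e^{2s}/(1+e^{2s})$. Comparing covariances shows that $X_s=b_t/\sqrt{t(1-t)}$ is the Ornstein–Uhlenbeck process above. Hence
$$T(y)=\int_{\mathbb R}1\{X_s+e^sy\ge0\}\,w(s)\,ds,\qquad \tfrac12e^{-2|s|}\le w(s)=\frac1{2\cosh^2s}\le2e^{-2|s|}.\tag{2}$$

(a) Choose $a$ strictly between $q$ and its stated upper limit. For $M\ge1$ and any $S\subseteq[d]$, let
$$Q_{S,M}=\{x\in Q_S:x_k\ge-M\text{ for }k\notin S\},\qquad \lambda_{S,M}=\inf_{\|\varphi\|=1}\Big(\mathcal E(\varphi)+M\int_{Q_{S,M}}\varphi^2d\nu\Big).$$
The number $\lambda_{S,M}$ is nondecreasing in $M$, and its limit is at least $p_S$. Indeed, if the limit is finite, a subsequence of minimizers converges weakly in $W^{1,2}(\nu)$ and strongly in $L^2(\nu)$. The limit function has norm one, vanishes on $Q_S$, and has energy at most $\lim_M\lambda_{S,M}$. For $S=\emptyset$ no such function exists, so that limit is infinite. We can therefore fix $M$ such that
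$$\lambda_{[d],M}+\lambda_{S,M}\ge a-\alpha|S|\qquad\text{for every }S\subseteq[d].\tag{3}$$

For $r\in(0,1]$, put $\ell=\ln(1/r)-\frac12\ln(2M)$ and $s_0=\ln M$, and suppose $\ell>s_0$. Then $w(s)/r^2\ge M$ for $|s|\le\ell$. For $s\in[-\ell,-s_0]$, the indicator in (2) is at least $1\{X_s\in Q_{[d],M}\}$. For $s=s_0+u$ with $0\le u\le\ell-s_0$, it is at least $1\{X_s\in Q_{S(u),M}\}$, where
$$S(u)=\{k:y_k<e^{-u}\}.$$
The set $S(u)$ is piecewise constant, and $\int_0^\infty|S(u)|\,du=\ln\Phi(y)$.

By the Feynman–Kac formula and the spectral theorem, the transition operator of $X$ over a time $v$, with killing at rate $M$ on $Q_{S,M}$, has norm $e^{-v\lambda_{S,M}}$ on $L^2(\nu)$. Without killing it has norm one. Multiplying these norms over successive intervals and using (3), we obtain
$$\Pr\{T(y)\le r^2\}\le e\,Ee^{-T(y)/r^2}\le\exp\Big(1-\int_0^{\ell-s_0}(\lambda_{[d],M}+\lambda_{S(u),M})\,du\Big)\le Cr^a\Phi(y)^\alpha.$$
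If $\ell\le s_0$, then $r$ is bounded below and the final bound holds trivially. Integrating it against $qr^{-q-1}dr$ over $(0,1]$ proves (a).

(b) Let $D_S=\{x:|x|<1/\delta,\ \min_{k\in S}x_k<-\delta\}$. For small $\delta$ this is a connected open set, being a union of convex open sets that contain $-\mathbf1$. It increases to $Q_S^c$ as $\delta\downarrow0$. We may thus choose $\delta$ so that the principal Dirichlet eigenvalues of $X$ in $D_S$ and $D_{[d]}$ are at most $p_S+\eta/2$ and $p+\eta/2$, respectively. Their eigenfunctions $\varphi_S$ and $\varphi_{[d]}$ are positive and bounded. Scale them to be at most $1$, and extend them by zero.

Now put $\ell=\ln(1/r)$. Starting from $x$, the process stays in $D_S$ for a time $\ell$ with probability at least $r^{p_S+\eta/2}\varphi_S(x)$. The analogous bound holds for $D_{[d]}$. By the Markov property and reversibility, the event
$$\{X_s\in D_{[d]}\text{ on }[-\ell,0]\}\cap\{X_s\in D_S\text{ on }[0,\ell]\}$$
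has probability at least $r^{p+p_S+\eta}\int\varphi_{[d]}\varphi_S\,d\nu$. The integral is positive because $D_S\subseteq D_{[d]}$. On this event, for $y\in\mathcal B_r$, the indicator in (2) vanishes throughout $[-\ell,\ell]$. Therefore $T(y)\le2r^2$. ∎

We now return to the simulation. In an instance of $\mathcal M$, let $\sigma_k^i$ be the standard deviation of the $k$th cost of policy $i$. Its *drift* at iteration $n$ is $\sqrt n\,(K_k-E\xi^i_{1,k})/\sigma^i_k$.

Fix $m$, and consider a sequence of instances with iteration numbers $n\to\infty$. Along a subsequence, the drifts converge to vectors $\mu^i\in[-\infty,\infty]^d$, and the joint correlation matrix of all $md$ costs converges. Let $(B^i)_{i\in\Pi}$ be a Brownian motion with the limiting matrix. We call
$$Y^i=B_1^i+\mu^i,\qquad T^i=\int_0^11\{B^i_t+t\mu^i\ge0\}\,dt$$
a *limit model*. Put $U^i=(T^i)^{-1/2}$ if $Y^i>0$, and $U^i=0$ otherwise. With the policies labeled in order of decreasing value, let $U^*$ be $U^i$ for the first $i$ with $Y^i>0$, and $0$ if there is none.

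**Lemma 3.4.** *(a) Along such a subsequence, $(1\{i\in A_n\},\tau_n^i/n)_{i\in\Pi}$ converges in law to $(1\{Y^i>0\},T^i)_{i\in\Pi}$. Given all of $Y^1,\dots,Y^m$, with $Y^i=y>0$, the variable $T^i$ has the law of $T(y)$.*

*(b) Let $(\tau_n,U)$ be either $(\tau_n^{\min},\max_iU^i)$ or $(\tau_n^*,U^*)$. Then*
$$\limsup_{N\to\infty}\ \sup_{\mathcal M}\ \frac1{\sqrt N}\sum_{n=1}^NE\,\tau_n^{-1/2}\le2+2\sup EU,$$
*where the last supremum is over limit models. The same holds for $\mathcal M_{\rm ind}$ and limit models with independent $B^i$.*

*Proof.* (a) The centered standardized increments are bounded by $1/\sigma_0$, so Donsker's theorem for triangular arrays applies. In a Skorokhod representation, the standardized cumulative slack at step $\lceil nt\rceil$ tends to $B_t^i+t\mu^i$ for every $t\in(0,1]$. Almost surely, no coordinate of this limit vanishes at $t=1$ or on a set of times of positive measure. Bounded convergence gives the first claim. The second holds because the bridges $B_t^i-tB_1^i$ are independent of the whole vector $(B_1^j)_{j\in\Pi}$.

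(b) A pair $(i,k)$ satisfies $i\in A_n$ and $\tau_n^i=k$ for at most one $n$. The iterations with $\tau_n\le n/m^2$ therefore contribute at most $m\sum_{k\le N/m^2}k^{-1/2}\le2\sqrt N$ to $\sum_n\tau_n^{-1/2}$. The expected contribution of the other iterations is at most $\sum_ng_n/\sqrt n$, where
$$g_n=\sup_{\mathcal M}E\min\{m,\sqrt{n/\tau_n}\}.$$
The variable inside this expectation is a bounded continuous function of the vector in (a). Applying (a) to nearly maximizing instances gives $\limsup g_n\le\sup EU$. Finally, $\sum_{n\le N}n^{-1/2}\le2\sqrt N$. ∎

We record three further facts. First, in every limit model,
$$E[\Phi(Y^i)^\alpha;\,Y^i>0]\le C\qquad(0\le\alpha<1).\tag{4}$$
To see this, bound $\Phi(y)^\alpha$ by $\prod_k(1+y_k^{-\alpha}1\{y_k<1\})$ and expand the product. Every marginal of $N(0,\Sigma)$ has a bounded density, so each term has expectation bounded uniformly in $\mu^i$.

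Second, for $i\in A_n$ let $Z_n^i=\sqrt{\tau_n^i}\,|\hat V_n^i-V^i|$. Write $E'$ for expectation given all the cost samples. These samples determine the counts and are independent of the rewards. By Hoeffding's inequality, $Z_n^i>z$ has conditional probability at most $2e^{-z^2}$ for $z\ge1$. Integrating from $\rho\ge1$ gives
$$E'(Z_n^i-\rho)_+\le\frac1{2m},\qquad E'\max_{i\in A_n}Z_n^i\le\frac{3\rho}2.\tag{5}$$

Third, our lower bounds use $K=\frac12\mathbf1$ and cost samples of the form
$$K-\sigma_0(\zeta_n+h),\qquad \zeta_n=\Sigma^{1/2}\varepsilon_n,\qquad h\in[-\sqrt d,\sqrt d]^d,\tag{6}$$
where $\varepsilon_n$ is a vector of independent fair signs. The coordinates of $\zeta_n$ are at most $\sqrt d$ in absolute value, so these costs are admissible in $\mathcal M$. A policy with $h=\sqrt d\,\mathbf1$ is always awake.

### A. The FTAL algorithm performance

Any awake policy with few samples can mislead FTAL. The following theorem measures the effect.

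**Theorem 3.5.** *The worst-case regret of FTAL has exponent $1/(2+p)$, both over $\mathcal M$ and over $\mathcal M_{\rm ind}$.*

*Proof. Upper bound.* If $\tau_n^{\min}=1$, the loss at iteration $n$ is at most $1$. Otherwise it is at most $2\max_{i\in A_n}Z_n^i/\sqrt{\tau_n^{\min}}$. By (5),
$$\mathrm{Reg}_N\le3\rho\sum_{n\le N}E(\tau_n^{\min})^{-1/2}.$$
Let $1\le q<2+p$. Since $\min_{S\ne\emptyset}(p_S+|S|)=2$, Lemma 3.3(a) applies with some $\alpha<1$. Together with Lemma 3.4(a) and (4), it gives $E(U^i)^q\le C$. Hence $E\max_iU^i\le(Cm)^{1/q}$. Lemma 3.4(b) gives the bound, since $q$ can be arbitrarily close to $2+p$.

*Lower bound.* Fix $\eta>0$, and put $r=m^{-1/(2+p+\eta)}$ and $\Delta=1/(8r\sqrt N)$, with $N$ large. Use independent copies of (6). Policy $1$ is always awake and has constant reward $\frac12+\Delta$. The other policies have $h=0$ and Bernoulli$(\frac12)$ rewards.

Apply Lemma 3.3(b) with $S=\{1\}$. The box $\mathcal B_r$ has Gaussian probability at least $cr$, so for $i\ge2$,
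$$\Pr\{Y^i>0,\ T^i<3r^2\}\ge c\,r^{2+p+\eta}=c/m.$$
By Lemma 3.4(a) and independence, there is $n_0(m)\ge2$ such that at each $n\ge n_0(m)$, with probability at least $c$, some awake policy $i\ge2$ has $\tau_n^i<3r^2n$. Condition on the costs and take the first such policy. It has $k<3r^2N$ reward samples.

If $k=0$, FTAL selects an unsampled policy and loses $\Delta$. If $k\ge1$, symmetry and the Paley–Zygmund inequality show that a sum of $k$ fair signs is at least $\sqrt k/2$ with probability at least $3/32$. In that case
$$\hat V_n^i\ge\frac12+\frac1{4\sqrt k}>\frac12+\Delta,$$
and FTAL again loses $\Delta$. Thus $\mathrm{Reg}_N\ge c(N-n_0)\Delta$, and $\liminf_N\mathrm{Reg}_N/\sqrt N\ge c/r$. ∎

### B. The ALER algorithm performance

For ALER, the count that matters is that of the best awake policy. Comparing the indices of $i_n^*$ and $i(n)$ in Step 2.2 gives
$$V^{i_n^*}-V^{i(n)}\le\frac{\rho+Z_n^{i_n^*}}{\sqrt{\tau_n^*}}+\sum_{i\in A_n}\frac{(Z_n^i-\rho)_+}{\sqrt{\tau_n^i}}.$$
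For each $i$, the sum of $(\tau_n^i)^{-1/2}$ over its awake iterations up to $N$ is at most $2\sqrt N$. By (5), every instance therefore satisfies
$$\mathrm{Reg}_N\le\sqrt N+3\rho\sum_{n\le N}E(\tau_n^*)^{-1/2}.\tag{7}$$

The result for one constraint is a finite-time bound and needs no assumption on variances.

**Theorem 3.6.** *Let $d=1$. For every instance and every $N$, ALER satisfies*
$$\mathrm{Reg}_N\le13\sqrt{N\ln(2m)}.$$
*If $N\ge\ln m$, every algorithm has $\mathrm{Reg}_N\ge\frac1{16}\sqrt{N\ln m}$ on some instance.*

*Proof.* Lemma 3.1 gives $E(\tau_n^*)^{-1/2}\le n^{-1}\sum_{k\le n}k^{-1/2}\le2/\sqrt n$. Substituting in (7) proves the upper bound.

The lower bound is the usual one for experts that never sleep. Keep all policies awake. Give them Bernoulli$(\frac12)$ rewards, except for one uniformly chosen policy of mean $\frac12+\Delta$, where $\Delta=\frac14\sqrt{(\ln m)/N}$. The mutual information between its identity and the samples is at most $4N\Delta^2=\frac14\ln m$. By Fano's inequality, each selection misses it with probability at least $\frac34-\ln2/\ln m\ge\frac14$. ∎

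For general $d$, ALER attains the minimax exponent.

**Theorem 3.7.** *(a) The worst-case regret of ALER over $\mathcal M$ and the minimax regret over $\mathcal M$ both have exponent $\theta$. The lower bound holds even for algorithms that know $N$ and the law of the costs.*

*(b) If $p>1/2$, and in particular if $d\le2$, then after division by $\sqrt N$ both regrets have lower and upper limits between $c\sqrt{\ln m}$ and $C\sqrt{\ln m}$.*

*(c) For every $d$ and nonsingular $\Sigma$, ALER satisfies*
$$\limsup_{N\to\infty}\ \sup_{\mathcal M_{\rm ind}}\ \mathrm{Reg}_N/\sqrt N\le C(\ln m)^{1/2+d/6}.$$

*Proof. Upper bounds.* By (7) and Lemma 3.4(b), it suffices to bound $EU^*$ in a limit model. The policy that defines $U^*$ is determined by $Y^1,\dots,Y^m$. We may therefore condition on these vectors and use Lemma 3.3(a) with $q=1$.

If $p>1/2$, the choice $\alpha=0$ is allowed and gives $EU^*\le C$. In general, any $\alpha\in(\theta,1)$ is allowed. For $\alpha<\alpha'<1$, Jensen's inequality and (4) give
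$$EU^*\le C\,E\max_{i:\,Y^i>0}\Phi(Y^i)^\alpha\le C\,m^{\alpha/\alpha'},$$
where an empty maximum is zero. The ratio $\alpha/\alpha'$ can be arbitrarily close to $\theta$. This proves the upper bounds in (a) and (b).

For (c), take $\alpha=1/3>\theta$, and let $a_i=\Pr\{Y^i>0\}$. Choose $\kappa=C\sqrt{\ln m}\ge1$ so that $\Pr\{|B^i_1|>\kappa\}\le m^{-2}$. We claim that
$$E[\Phi(Y^i)^{1/3};\,Y^i>0]\le C(\kappa^{d/3}a_i+1/m).\tag{8}$$
If a drift is $-\infty$, the left side is zero. Coordinates with drift $+\infty$ can be discarded. The event $|Y^i-\mu^i|>\kappa$ then contributes at most $C/m$, by the Cauchy–Schwarz inequality and (4).

For the remainder, tile the positive orthant by cubes of side $1/\kappa$. On a cube meeting the ball $|y-\mu^i|\le\kappa$, the density of $Y^i$ varies by at most a constant factor. The Lebesgue average of $\Phi^{1/3}$ over any cube is at most $C\kappa^{d/3}$. Summing over the cubes proves (8). By independence,
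$$EU^*=\sum_iEU^i\prod_{j<i}(1-a_j)\le C\sum_i\Big(\kappa^{d/3}a_i+\frac1m\Big)\prod_{j<i}(1-a_j)\le C\kappa^{d/3},$$
which proves (c).

*Lower bounds.* The construction in Theorem 3.6 can be carried out in $\mathcal M$ by using (6). This settles (b), and also (a) when $\theta=0$.

Suppose $\theta>0$. We use common random numbers to keep the best awake policy close to a face of its feasible cone. Let $S$ attain the maximum in (1), and put
$$j=|S|,\qquad L=\lfloor(m/2)^{1/j}\rfloor,\qquad r=1/L,\qquad \Delta=\frac1{16r\sqrt N}.$$
Consider the $L^j$ vectors $g$ with $g_k\in\{1,\dots,L\}$ for $k\in S$ and $g_k=0$ otherwise. Assign two policies to each $g$. Both have costs (6) with $h=rg/\sqrt N$, and all policies share the same $\zeta_n$. The pair's rewards are Bernoulli with means $v_g$ and $v_g+\Delta$, where
$$v_g=\frac12-2\Delta\sum_kg_k.$$
An independent fair coin for each pair decides which member is better. For large $N$, these means lie in $[\frac14,\frac34]$. Any remaining policies have $h=0$ and reward $0$.

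Let $F_{n,g}$ be the event that pair $g$ is awake at iteration $n$, that its count is less than $3r^2n$, and that every awake pair $g'$ satisfies $g'\ge g$. For fixed $n$, these events are disjoint and depend only on the costs. On $F_{n,g}$, every choice except the better member of pair $g$ loses at least $\Delta$.

Condition on costs for which $F_{n,g}$ holds and on all the other coins. The laws of the history under the two values of the coin for $g$ have Kullback–Leibler divergence at most
$$2\cdot3r^2N\cdot\tfrac{16}3\Delta^2=\tfrac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Any algorithm therefore misses the better member with probability at least $3/8$. Averaged over the coins,
$$\mathrm{Reg}_N\ge\frac{3\Delta}8\sum_{n\le N}\sum_g\Pr(F_{n,g}).\tag{9}$$

Fix $t\in[\frac12,1]$, take $n=\lceil tN\rceil$, and let $N\to\infty$. In the limit model, pair $g$ has $Y^g=B_1+\sqrt t\,rg$. Its drift has coordinates in $[0,1]$, so $\Pr\{Y^g\in\mathcal B_r\}\ge cr^j$. On that event, any $g'$ with $g'_k<g_k$ for some $k$ has $Y_k^{g'}<\delta r-\sqrt t\,r<0$. Lemmas 3.3(b) and 3.4(a) now give
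$$\liminf_{N\to\infty}\Pr(F_{\lceil tN\rceil,g})\ge c\,r^{j+p+p_S+\eta}.$$
Sum over the $r^{-j}$ pairs and apply Fatou's lemma in $t$. The right side of (9) does not depend on the algorithm, and after division by $\sqrt N$ its lower limit is at least
$$c\,r^{p+p_S-1+\eta}\ge c'\,m^{\theta-\eta/j}.$$
As $\eta>0$ is arbitrary, this proves (a). ∎

By Lemma 3.2, the minimax exponent over $\mathcal M$ is positive as soon as three of the constraints are uncorrelated.

The bound $\theta<1/3$ cannot be improved uniformly in $\Sigma$. Take $d=3$ and let all three correlations be equal and decrease to $-1/2$. The cone $\Sigma^{-1/2}Q_{[3]}$ shrinks to a ray. A point of the two-dimensional sphere has zero capacity, so the spherical eigenvalue $p(p+1)$ of the complement tends to $0$. Hence $\theta\to1/3$.

Our last theorem shows that Theorem 3.6 has no assumption-free extension to two constraints.

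**Theorem 3.8.** *Let $d=2$, and allow the two costs to have correlation $-1$. The minimax regret, divided by $\sqrt N$, then has lower limit at least $c\sqrt m$ for an absolute constant $c>0$.*

*Proof.* Take $L=\lfloor m/2\rfloor$ pairs, and give any remaining policy reward $0$. In (6), use the shared noise $\zeta_n=(\varepsilon_n,-\varepsilon_n)$ with scalar fair signs. Give pair $g\in\{1,\dots,L\}$ the offset $h=(g,\frac12-g)/(L\sqrt N)$. It is awake exactly when
$$-\frac{\sqrt N}n\sum_{l\le n}\varepsilon_l\in I_g=\Big[\frac{g-1/2}L,\frac gL\Big].$$
These intervals are disjoint. Each pair has Bernoulli means $\frac12$ and $\frac12+\Delta$ in random order, with $\Delta=\frac1{16}\sqrt{L/N}$. The testing argument for (9), with $r=L^{-1/2}$, gives expected loss at least $3\Delta/8$ in each of a pair's first $\lceil N/L\rceil$ awake iterations.

The number of awake iterations of pair $g$ in $[N/2,N]$, divided by $N$, converges in law to
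$$O_g=\int_{1/2}^11\{-B_t/t\in I_g\}\,dt,$$
where $B$ is a standard Brownian motion. We have $EO_g\ge c/L$. The density of $(B_s,B_t)$ is at most $C|t-s|^{-1/2}$ for $s,t\in[\frac12,1]$, so $EO_g^2\le C/L^2$. The Paley–Zygmund inequality gives $E\min\{O_g,1/L\}\ge c/L$. Summing over the pairs yields regret at least $cN\Delta$ for large $N$, which is of order $\sqrt{mN}$. ∎

## IV. Concluding Remarks

Our results concern regret against the best policy that currently passes the feasibility test, with rewards sampled only for policies that pass it. They do not bound violations of the true constraints. If rewards can also be sampled for sleeping policies, every count equals $n$, and (5) gives regret $O(\sqrt{N\ln m})$ for any number of constraints.

Theorems 3.5 and 3.7 let $N\to\infty$ before $m$ grows, and they determine powers of $m$ only up to $m^{o(1)}$. We have not determined how large $N$ must be for these exponents to appear. The exact order of the minimax regret in the critical case $p=1/2$ also remains open.
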